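# Stable Fixed Points and Periodic Orbits That Cannot Be $C^2$-Approximated by Analytic Ones with the Same Basin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a smooth vector field with a globally asymptotically stable fixed point or periodic orbit is always a limit of analytic vector fields with the same property. In the $C^2$ topology the answer is no, for fixed points in every dimension $n\ge4$ and for periodic orbits in every dimension $n\ge5$ (also $n=4$ if the basin is nonorientable). Within the space of such vector fields we construct a nonempty $C^2$-open set on which the attractor satisfies no Łojasiewicz inequality. No member of this set is analytic, and none attracts a neighborhood at a uniform polynomial rate. In dimension four its members have no principal Koopman eigenfunctions, while every complex number with negative real part is a Koopman eigenvalue with an infinite-dimensional space of smooth eigenfunctions. The obstruction is a conjugacy class in a free group.

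## 1. Introduction

Computations with a nonlinear system are often performed on an analytic surrogate, such as a polynomial or a Gaussian kernel expansion. Much of the spectral theory of the Koopman operator near an attractor was also first developed for analytic systems (Mauroy et al., 2013; Mezić, 2020). Every smooth vector field has analytic approximations, but a useful surrogate of a stable system should be stable too. This raises a question: *can every smooth system with a stable fixed point or periodic orbit be approximated by analytic systems having such an attractor with the same basin?*

Earlier work suggests that it can. Kvalheim and Revzen (2021) extended the classification of Koopman eigenfunctions from analytic to smooth systems under hyperbolicity, diagonalizability and nonresonance hypotheses. Kvalheim, Hong and Revzen (2021, Thm 5) stated that these hypotheses hold on an open and dense set of smooth vector fields with a given basin. Asymptotically stable fixed points are topologically equivalent to linear sinks (Grüne et al., 1999; Kvalheim and Sontag, 2025). For $n\ne4,5$, every globally asymptotically stable vector field on $\mathbb R^n$ can be deformed to a linear one through such fields (Kvalheim, 2025). The negative results known to us concern Lyapunov functions of an individual system, which need not be analytic (Ahmadi and El Khadir, 2018), semialgebraic (Gasanov, 2026) or Morse (Jongeneel, 2026).

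We show that the answer is nevertheless no for $C^2$ approximation, for fixed points in dimension at least four and for periodic orbits in dimension at least five (four on a nonorientable basin). Failure of the Łojasiewicz inequality is a degeneracy of infinite codimension among all vector fields. We prove that it has interior points among the stable vector fields with a given basin. In particular, the density statement just quoted fails in these dimensions, and it cannot be repaired by admitting nonhyperbolic attractors of finite order.

The mechanism is a coupling between fixed points and the small periodic orbits of a Hopf mode. Such orbits are traditionally counted by indices with values in an abelian group (Fuller, 1967; Mallet-Paret and Yorke, 1982). In our example a quadratic term, which survives $C^2$-small perturbations, makes the count noncommutative. The example is stable although its count contains a commutator, and we show that no stable system of finite order has this count. The closest problem we know of is the removal of zeros of index zero (Simon and Titus, 1975; Coffman and Lebl, 2019).

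The main result, Theorem 8, is proved in §2. Its consequences for approximation, convergence rates and Koopman eigenfunctions are drawn in §3. Appendix A recalls the normal form used in the proof.

## 2. Main results

We begin with the definitions and lemmas leading to Theorem 8.

Following Kvalheim, Hong and Revzen (2021), let $\mathfrak X^\infty_{\rm fix}(Q)$ and $\mathfrak X^\infty_{\rm per}(Q)$ be the sets of smooth ($C^\infty$) vector fields on $Q$ having, respectively, an asymptotically stable fixed point or nonstationary periodic orbit with basin $Q$. We call this orbit the *attractor*. A *closed orbit* is a fixed point or a periodic orbit. A quantity is *flat*, written $O(|u|^\infty)$, if it is $O(|u|^N)$ for every $N$. The standard basis of $\mathbb R^2$ is $e_1,e_2$.

**Definition 1.** A fixed point $u_0$ of $g$ is *finitely degenerate* if $|g(u)|\ge c|u-u_0|^N$ near $u_0$ for some $c>0$ and $N\in\mathbb N$. A periodic orbit through $u_0$, with Poincaré map $G$, is *finitely degenerate* if $|G(u)-u|\ge c|u-u_0|^N$ near $u_0$ for some such $c,N$. Otherwise the orbit is *infinitely degenerate*.

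These notions do not depend on coordinates or on the Poincaré section. Hyperbolic orbits satisfy the inequalities with $N=1$.

**Definition 2 (words).** Let $Y\subset\mathbb R^3$ be the union of three rays
$$Y=\{v_1=v_2=0\}\cup\{v_1\le0,\ v_2=v_3=0\}.$$
It divides the half-plane $\{v_1<0,\ v_2=0\}$ into a high quadrant $v_3>0$ and a low quadrant $v_3<0$. The *word* of a generic path in $\mathbb R^3\setminus Y$ has a letter $\mathsf H^{\pm1}$ or $\mathsf L^{\pm1}$ for each crossing of the high or low quadrant. The exponent is $+1$ when $v_2$ decreases.

Paths in $\mathbb R^2\setminus\{0,-e_1\}$ receive words through the embedding $(v_1,v_2)\mapsto(v_1,v_2,1+v_1)$. For them, $\mathsf H$ and $\mathsf L$ record downward crossings of the intervals $(-1,0)$ and $(-\infty,-1)$ of the horizontal axis.

The space $\mathbb R^3\setminus Y$ deformation retracts onto a thrice-punctured sphere, which the two quadrants cut into a disk. Hence words identify its fundamental group with the free group on $\mathsf H,\mathsf L$, and free homotopy classes of loops with conjugacy classes. Set
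$$W_0=\mathsf H^3(\mathsf H^{-1}\mathsf L)^3\,\mathsf H^{-3}(\mathsf H^{-1}\mathsf L)^{-3},$$
$$W=W_0\mathsf L^{-1}=\mathsf H^2\mathsf L\,(\mathsf H^{-1}\mathsf L)^2\,\mathsf H^{-3}(\mathsf L^{-1}\mathsf H)^3\,\mathsf L^{-1}.$$

**Lemma 3.** *A loop in $\mathbb R^3\setminus Y$ in the class of $W$ or $W^{-1}$ meets both quadrants. Its projection $(v_1,v_2)$ has nonzero winding number, and $\arg(v_1,v_2)$ decreases by $4\pi$ along some subarc.*

*Proof.* By approximation and compactness it suffices to treat generic loops. The last expression for $W$ is cyclically reduced, involves both letters, and has exponent sum $-1$. This gives the first two claims.

The cyclic word of the loop reduces to $W^{\pm1}$ by cancellation of adjacent inverse letters. So the block deleted between two consecutive surviving letters has exponent sum zero. Now $W$ contains $\mathsf H^{-3}$ and $W^{-1}$ contains $\mathsf L^{-1}\mathsf H^{-2}$. From the first to the last of the three corresponding crossings, the argument decreases by $4\pi$. $\square$

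The next lemma realizes the commutator $W_0$ by a planar vector field $U$ for which both $U$ and $U+e_1$ have strictly monotone functions. Its proof prescribes the derivative of a diffeomorphism along a sufficiently winding curve, an idea familiar from holonomic approximation (Eliashberg and Mishachev, 2002).

**Lemma 4.** *There are smooth maps $U\colon\mathbb R^2\to\mathbb R^2$ and $A_0,A_1\colon\mathbb R^2\to\mathbb R$, in coordinates $(\xi,\eta)$, such that:*

1. *$U$, $A_0+\eta$ and $A_1+\eta$ are $1$-periodic in $\eta$, and $U=-e_2$ for $|\xi|\ge1/2$;*
2. *$dA_0(U)>0$ and $dA_1(U+e_1)>0$ everywhere;*
3. *along any path from $\{\xi=-1\}$ to $\{\xi=1\}$, the word of $U$ reduces to $W_0$.*

*Proof.* We work on the cylinder $\mathbb R\times(\mathbb R/\mathbb Z)$. Let $\mathcal O$ be the set of positive multiples of matrices $I+E$ with $\|E\|<1/2$.

*Two twists.* Choose a smooth $\chi$ with $\chi=1$ on $(-\infty,-1]$ and $\chi(v)+\chi(-v)=1$. For large $\kappa$ put $r_+=1/8$, $r_0=e^{-\kappa}r_+$, $r_-=e^{-2\kappa}r_+$ and
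$$\phi(r)=6\pi\,\chi\big(\kappa^{-1}\log(r/r_0)\big).$$
Then $\phi=6\pi$ for $r\le r_-$ and $\phi=0$ for $r\ge r_+$. Also $\phi(r)+\phi(r_0^2/r)=6\pi$ and $r\phi'(r)=O(1/\kappa)$.

Let $T$ rotate the circle of radius $r\le r_+$ about $(0,0)$ through the angle $\phi(r)$. Let $T_1$ rotate the circle of radius $r\le r_+$ about $(0,1/2)$ through $-\phi(r)$. Extend both by the identity. Their derivatives are within $O(1/\kappa)$ of the rotations through these angles.

Choose an odd diffeomorphism $\sigma$ of $\mathbb R/\mathbb Z$, equal to the identity near $0$ and $1/2$, with $\sigma(\eta)=1/2-r_0^2/\eta$ on $[r_-,r_+]$. Then
$$\phi(\eta)+\phi(1/2-\sigma(\eta))=6\pi\qquad(0\le\eta\le1/2).\tag{1}$$
Let $\chi_1\colon\mathbb R\to[0,1]$ be smooth, equal to $1$ near $0$, and supported in $(-1/2,1/2)$. Define a diffeomorphism $S$ by first flowing along $\chi_1(\xi)\xi\,\partial_\xi$ for time $\log\sigma'(\eta)$, and then replacing $\eta$ by $\eta+\chi_1(\xi)(\sigma(\eta)-\eta)$. Thus $S(0,\eta)=(0,\sigma(\eta))$ and $DS(0,\eta)=\sigma'(\eta)I$.

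Put $\hat T=T_1\circ S$. Both $T$ and $\hat T$ are the identity for $|\xi|\ge1/2$, and $\hat T$ is also the identity near the line $\eta=0$. By (1), for large $\kappa$ there is $\delta\in(0,r_-)$ such that
$$D\hat T\,(DT)^{-1}\in\mathcal O\qquad\text{for }0\le\xi\le\delta.\tag{2}$$

*The functions $A_j$.* Let $\Theta$ be the diffeomorphism consisting of three copies with disjoint supports: $T$ centered at $\xi=0$, $\hat T$ centered at $\xi=2$, and $T$ centered at $\xi=4$.

Choose disjoint closed intervals $J_1<J_2<J_3<J_4$ in $(0,\delta)$. Let $\lambda_0$ be a diffeomorphism of $\mathbb R$ with $\lambda_0(\xi)-\xi$ equal to $0,2,4$ on the three successive components of $\mathbb R\setminus(J_1\cup J_3)$. Define $\lambda_1$ likewise from $J_2\cup J_4$. Set
$$h_j=\Theta\circ(\lambda_j\times{\rm id})\circ T^{-1},\qquad B_i=T(J_i\times\mathbb R/\mathbb Z).$$
The bands $B_i$ are disjoint and lie in $|\xi|<1/2$. Off $B_1\cup B_3$, the map $h_0$ is locally a translate of the identity or of $\hat T\circ T^{-1}$. By (2), $Dh_0\in\mathcal O$ outside the interior of $B_1\cup B_3$. Similarly $Dh_1\in\mathcal O$ outside the interior of $B_2\cup B_4$.

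Lift the $h_j$ to the plane and put $A_0=(-\xi-\eta)\circ h_0$ and $A_1=(\xi-\eta)\circ h_1$. These are submersions with the periodicity required in item 1. Moreover
$$\begin{aligned}dA_0(e_1)<0,\quad dA_0(-e_2)>0&\qquad\text{outside }\operatorname{int}(B_1\cup B_3),\\ dA_1(e_1)>0,\quad dA_1(-e_2)>0&\qquad\text{outside }\operatorname{int}(B_2\cup B_4).\end{aligned}\tag{3}$$

*The field $U$.* At each point consider the open convex set of vectors $v$ with $dA_0(v)>0$ and $dA_1(v+e_1)>0$. It is nonempty if $dA_1$ is not a negative multiple of $dA_0$. If it is a negative multiple, then $dA_0(e_1)<0<dA_1(e_1)$, because at least one line of (3) applies. In that case the set contains $-e_1/2$. Outside the interiors of the four bands it contains $-e_2$. A partition of unity on the cylinder now gives $U$ satisfying items 1 and 2, with $U=-e_2$ off the bands.

*The word.* By item 2, $U$ omits the values $0$ and $-e_1$. It therefore suffices to check item 3 on the path $\xi\mapsto T(\xi,0)$. Along it $U=-e_2$, except for four loops traced over the intervals $J_i$.

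Near $J_i\times\{0\}$ we have $T={\rm id}$, so
$$Dh_j(\xi,0)=D\Theta(\lambda_j(\xi),0)\operatorname{diag}(\lambda_j'(\xi),1).$$
Along $\eta=0$, the matrix $D\Theta$ makes $-3$ full turns between $\xi=0$ and $\xi=2$, and $+3$ between $\xi=2$ and $\xi=4$. Transposition reverses these numbers. Hence $\nabla A_0$ has winding numbers $3,-3$ over $J_1,J_3$, and $\nabla A_1$ has winding numbers $3,-3$ over $J_2,J_4$. By item 2, the same holds for $U$ and $U+e_1$, respectively.

Over $J_1$ and $J_3$ we have $dA_1(e_1)>0$, so $U$ avoids the ray $(-\infty,-1]e_1$. These loops therefore represent $\mathsf H^3$ and $\mathsf H^{-3}$. Over $J_2$ and $J_4$ we have $dA_0(e_1)<0$, so $U$ avoids $[0,\infty)e_1$. A loop based at $-e_2$ that avoids this ray and winds once around $-e_1$ represents $\mathsf H^{-1}\mathsf L$. These loops therefore represent $(\mathsf H^{-1}\mathsf L)^{3}$ and $(\mathsf H^{-1}\mathsf L)^{-3}$. The product is $W_0$. $\square$

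We now define the example. Let $E(v)=e^{-1/v}$ for $v>0$ and $E(v)=0$ otherwise. For $x\in\mathbb R^2$ put
$$\epsilon=E(x_2),\qquad \varphi=E(x_1-x_2)+E(-x_1-x_2).$$
The zero set of $\varphi$ is the sector $\Omega=\{|x_1|\le x_2\}$. On $x_2>0$, evaluate $U=(U_1,U_2)$ at $(\xi,\eta)=(x_1/x_2,-1/x_2)$, and set
$$p(x)=\epsilon U_1e_1+(\epsilon U_2-\varphi)\,x,\qquad q(x)=\epsilon+\epsilon U_2/x_2.$$
Terms containing $\epsilon$ are extended by zero to $x_2\le0$. Every derivative of $U$ is bounded, so $p$ and $q$ are smooth and flat at $0$. The only zero of $p$ is $0$.

Fix $d\ge0$ and write $u=(x,z,s)\in\mathbb R^2\times Z\times\mathbb R^d$. In the *fixed point case*, $Z=\mathbb C$ and $f$ is the vector field
$$\dot x=p(x)+|z|^2e_1,\qquad \dot z=iz+\tfrac12\big(q(x)-|z|^2\big)z,\qquad \dot s=-s.\tag{4}$$
In the *periodic case*, $Z=\mathbb R$, we delete the term $iz$, and we add the equation $\dot\vartheta=1$. This defines $f$ on the quotient by $(\vartheta,u)\sim(\vartheta+\pi,Ru)$. Here $R(x,z,s)=(x,-z,R_0s)$, and $R_0$ is any diagonal matrix with entries $\pm1$. In both cases the dimension is $n=4+d$.

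**Lemma 5.** *The closed orbit $\{u=0\}$ of $f$ is asymptotically stable.*

*Proof.* It suffices to show that $u\equiv0$ is the only solution bounded for $t\le0$; this is the Ura–Kimura criterion. Indeed, if Lyapunov stability failed, solutions starting ever closer to $0$ would reach a fixed sphere. A limit of their first hitting points would have a bounded past. Given stability, the limit sets of nearby points are compact and invariant, hence equal to $\{0\}$.

Consider a solution bounded for $t\le0$. Then $s=0$, and $y=|z|^2$ satisfies
$$\dot x=p(x)+ye_1,\qquad\dot y=y\,(q(x)-y).$$
The set $x_2=0$ is invariant. If $x_2\le0$, then $\dot y=-y^2$, which forces $y=0$. Then $\dot x=-\varphi x$, which forces $x=0$.

Suppose that $x_2>0$. Where $|\xi|\ge1/2$ we have $\dot\xi=y/x_2\ge0$. So for all sufficiently negative $t$, either $|\xi|\ge1$ throughout or $|\xi|\le1$ throughout. In the first case $\dot x_2\le-E(x_2)x_2$, which makes $x_2$ unbounded in the past.

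In the second case $\varphi=0$. Put $w=y/\epsilon=ye^{-\eta}$ and $d\tau=(\epsilon/x_2)\,dt$. Direct calculation gives
$$\frac{d(\xi,\eta)}{d\tau}=U+we_1,\qquad\frac{dw}{d\tau}=\frac{w(1-w)}{|\eta|}.$$
In particular $|\eta|\le C(1+|\tau|)$. If $\tau$ stayed bounded as $t\to-\infty$, then $x_2$ and $d\tau/dt$ would be bounded away from zero, which is absurd. So $\tau\to-\infty$ and $\int d\tau/|\eta|$ diverges.

Thus $w\ge0$ solves the logistic equation in a time variable that extends to $-\infty$. Consequently $w\equiv1$ or $w\to0$. Let $j\in\{0,1\}$ be the limit. By Lemma 4 and periodicity, $dA_j/d\tau\ge c>0$ for all sufficiently negative $\tau$. Hence $A_j\to-\infty$ in the past. But $A_j=-\eta+O(1)$ on $|\xi|\le1$, and $\eta<0$. This is a contradiction. $\square$

Let $Q$ be the basin of this closed orbit, and let $\mathfrak X$ denote $\mathfrak X^\infty_{\rm fix}(Q)$ or $\mathfrak X^\infty_{\rm per}(Q)$ as appropriate. The basin of an asymptotically stable closed orbit is diffeomorphic to its normal bundle (Wilson, 1967). So $Q\cong\mathbb R^n$ in the fixed point case. In the periodic case $Q$ is a vector bundle over the circle. It is nonorientable if $d=0$, and either type occurs if $d\ge1$.

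To detect closed orbits of nearby vector fields we use the Lyapunov–Schmidt reduction of Hopf bifurcation theory (Golubitsky and Schaeffer, 1985, Ch. VIII). Let $g$ be smooth and $C^2$-close to $f$ on a compact neighborhood of the attractor. In the periodic case, divide $g$ by its $\vartheta$-component and regard it as an equation $\dot u=g(t,u)$, with $t=\vartheta$ and $g(t+\pi,Ru)=Rg(t,u)$. In the fixed point case put $R=I$.

For $2\pi$-periodic $C^1$ functions $u$ define
$$\mathcal F_g(u)=g(\cdot,u)-\omega\dot u\in C^0.$$
Here $\omega$ is an unknown near $1$ in the fixed point case, and $\omega=1$ in the periodic case. This map is $C^2$ jointly in $(g,u,\omega)$ when $g$ carries the $C^2$ norm. It commutes with $(\Sigma u)(t)=Ru(t+\pi)$, and in the fixed point case with all time shifts.

For $\omega=1$, the kernel $\mathcal K$ of $D\mathcal F_f(0)$ consists of the functions $(x,\zeta e^{it},0)$ in the fixed point case and $(x,\zeta,0)$ in the periodic case. We identify these with $(x,\zeta)\in\mathbb R^2\times Z$. Let $\Pi$ be the $L^2$-orthogonal projection onto $\mathcal K$. Then $D\mathcal F_f(0)$ maps $C^1\cap\ker\Pi$ isomorphically onto $C^0\cap\ker\Pi$. By the implicit function theorem, the equations
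$$\Pi u=(x,\zeta),\qquad(I-\Pi)\mathcal F_g(u)=0$$
have a unique small solution $u_g(x,\zeta,\omega)$. It is smooth for each $g$, and depends continuously on $g$ in the $C^2$ sense.

The symmetry $\Sigma$ acts on $\mathcal K$ by $\zeta\mapsto-\zeta$. For real $\zeta=r$ we may therefore write
$$\mathcal F_g(u_g)=(a_g,\ r\,b_g)\in\mathbb R^2\times Z,\tag{5}$$
with $a_g,b_g$ even in $r$. As $g\to f$, we have $a_g\to a_f$ in $C^2$ and $b_g\to b_f$ in $C^1$. For $g=f$ the solution lies in $\mathcal K$, and
$$a_f=p(x)+r^2e_1,\qquad b_f=\tfrac12\big(q(x)-r^2\big)+i(1-\omega).$$

In the fixed point case, $u_g(x,0,\omega)$ is invariant under time shifts. It is therefore constant and independent of $\omega$, which gives $\partial_\omega a_g=r\cdot o(1)$ as $g\to f$. We eliminate $\omega$ by solving $\operatorname{Im}b_g=0$; the solution $\omega_g(x,r)$ tends to $1$ in $C^1$.

In both cases we are left with $a_g(x,r)\in\mathbb R^2$ and $b_g(x,r)\in\mathbb R$, defined for $x$ in a closed disk $\Delta$ about $0$ and $0\le r\le r_*$. By evenness,
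$$\partial_ra_g=r\,(2e_1+o(1))\quad\text{uniformly as }g\to f.\tag{6}$$
Shrink $\Delta$ so that $|p|<r_*^2/2$ on it, and put $\bar u_g(x)=u_g(x,0)$ and $p_g(x)=a_g(x,0)$.

**Lemma 6.** *For every $g\in\mathfrak X$ sufficiently $C^2$-close to $f$, the map $p_g$ has a unique zero $x_g\in\Delta$, and the attractor of $g$ is $\bar u_g(x_g)$. Moreover:*

1. *every small counterclockwise circle about $x_g$ has a subarc along which $\arg p_g$ decreases by at least $11\pi/3$;*
2. *the attractor has semisimple eigenvalues $0,0,\pm i\omega$ with $\omega\ne0$ in the fixed point case, and semisimple transverse multipliers $1,1,-1$ in the periodic case. The other $d$ eigenvalues or multipliers are contracting.*

*Proof.* By (6), the first component $a_{g,1}$ is strictly increasing in $r$. If $p_{g,1}(x)\le0$, let $\rho(x)$ be the unique root of $a_{g,1}(x,\cdot)$. Otherwise put $\rho(x)=0$. Then
$$\Psi_g(x)=\big(p_{g,1}(x),\ a_{g,2}(x,\rho(x)),\ b_g(x,\rho(x))\big)\in\mathbb R^3$$
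is continuous in $(g,x)$. Integrating (6) from $0$ to $\rho(x)$ gives
$$|(\Psi_{g,1},\Psi_{g,2})-p_g|\le\tfrac12|p_g|.\tag{7}$$
If $\Psi_g(x)\in Y$, then either $p_g(x)=0$, or $\rho(x)>0$ and $a_g=b_g=0$ at $(x,\rho(x))$. By (5), either alternative produces a closed orbit.

*The word of $\Psi_f$.* We have $\Psi_f=\big(p,\tfrac12(q-\rho^2)\big)$ with $\rho^2=\max(0,-p_1)$. Traverse $\partial\Delta$ clockwise, starting at the left edge of $\Omega$.

On the arc in $\Omega$, $\xi$ runs from $-1$ to $1$ and $p_2=\epsilon x_2U_2$. Where $U_2=0$ we have $p_1=\epsilon U_1$, and if also $U_1\le0$, then $q-\rho^2=\epsilon(1+U_1)$. So the straight-line homotopy from $\Psi_f$ to $(U_1,U_2,1+U_1)$ avoids $Y$ and keeps the endpoints in $\{v_2<0\}$. By Lemma 4 this arc contributes $W_0$.

On the remaining arc $p=-(\epsilon+\varphi)x$. There is one crossing, on the positive $x_1$-axis. At that point $q=0$, and $p_2$ passes from negative to positive, so the letter is $\mathsf L^{-1}$. Thus $\Psi_f|_{\partial\Delta}$ avoids $Y$ and represents $W$. The same then holds for $\Psi_g|_{\partial\Delta}$.

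*Item 1.* By Lemma 3 and (7), $p_g$ has nonzero winding number on $\partial\Delta$, so it has a zero $x_g$. The attractor is the only closed orbit of $g$. Hence it equals $\bar u_g(x_g)$, and $\Psi_g^{-1}(Y)=\{x_g\}$. It follows that $\Psi_g$ represents $W^{-1}$ on every small counterclockwise circle about $x_g$. By (7), the arguments of $p_g$ and $(\Psi_{g,1},\Psi_{g,2})$ differ by at most $\pi/6$. Lemma 3 gives item 1.

*Item 2.* By Lemma 3, $\Psi_{g,3}$ takes both signs on each of these circles. Hence $b_g(x_g,0)=0$.

Suppose that $Dp_g(x_g)\ne0$. Then some component of $p_g$ vanishes at exactly two points of each small circle. These points cut any subarc into at most three pieces, on each of which $\arg p_g$ changes by at most $\pi$. This contradicts item 1, so $Dp_g(x_g)=0$.

Differentiating (5) at $(x_g,0)$ now shows that $\partial_{x_1}u_g$, $\partial_{x_2}u_g$ and $\partial_ru_g$ solve the linearized equation. They are independent, since their images under $\Pi$ are. In the fixed point case the first two are constant and the third has a nonzero first harmonic. In the periodic case the first two are fixed by $\Sigma$ and the third changes sign. This gives the listed eigenvalues and multipliers. Since $x_g\to0$ as $g\to f$, the others are close to those of $\dot s=-s$. $\square$

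The last lemma shows that backward rotation of this size is incompatible with stability at finite order. It combines a Chetaev sector with the retract argument of Ważewski (1947). It is related to the realization of formal invariant curves by trajectories (Le Gal and Sanz Sánchez, 2023), but we give a direct proof.

We use a standard fact (Bochnak et al., 1998). Near $0$, a semialgebraic plane curve is a finite union of arcs $\theta=\sigma(r)$ in polar coordinates, with each $\sigma$ a convergent Puiseux series.

**Lemma 7.** *Consider a smooth, possibly time-periodic, system near $u=(x,z,s)=0$ satisfying*
$$\begin{aligned}\dot x&=X(x)+O(|z|^2+|s|)+O(|u|^\infty),\\ \dot z&=\beta(x)z+O(|z|^2+|s|)+O(|u|^\infty),\\ \langle s,\dot s\rangle&\le-c|s|^2+|s|\,O(|u|^\infty),\end{aligned}\tag{8}$$
*where $c>0$, $X$ and the scalar $\beta$ are smooth, and $X=O(|x|^2)$. Assume that $|X(x)|\ge c|x|^N$ near $0$. Assume also that $\arg X$ decreases by at least $3\pi$ along a subarc of every small counterclockwise circle about $0$. Then $u=0$ is not Lyapunov stable.*

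*Proof.* Use polar coordinates $(r,\theta)$ for $x$. Let $V,V^\perp$ be the radial and angular components of $X$. Where $V>0$, the orbits of $X$ solve $d\theta/dr=F$, with $F=V^\perp/(rV)$.

*An outgoing orbit of $X$.* Let $\tilde X$ be a Taylor polynomial with $|\tilde X-X|=O(r|X|)$, and let $\psi=\arg\tilde X-\theta$. Along the given subarcs $\psi$ decreases by more than $5\pi/2$. It therefore runs downward through a translate of $[-\pi/4,\pi/4]$ by a multiple of $2\pi$.

The set where $|\psi|<\pi/4$ modulo $2\pi$ is semialgebraic. Hence it contains a sector
$$\mathcal S=\{0<r\le r_0,\ \theta_-(r)<\theta<\theta_+(r)\}$$
bounded by Puiseux arcs, with $\psi=\pi/4$ on $\theta_-$ and $\psi=-\pi/4$ on $\theta_+$. On $\bar{\mathcal S}$ we have $V\ge c'r^N$.

As $r\to0$, $rF(r,\theta_\mp(r))\to\pm1$, whereas $r\theta_\mp'(r)\to0$. So for small $r_0$, solutions enter $\mathcal S$ through both sides as $r$ increases. A limit of solutions starting ever closer to $0$ is a solution $\theta=\gamma(r)$ lying in $\bar{\mathcal S}$ for all $0<r\le r_0$.

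*Control of the transverse rates.* Put
$$\mu_1=r\,\partial_\theta F,\qquad\mu_2=r\operatorname{Re}\beta/V.$$
We claim that, after possibly replacing $\gamma$ by another curve, the following hold along it:

- $V\ge c''r^N$;
- $\gamma'-F(r,\gamma)$ is flat;
- $\mu_1$ and $\mu_2$ have limits in $[-\infty,\infty]$ as $r\to0$.

Only the last property can fail for the original $\gamma$. Suppose that $\mu_i$ has no limit along it. Replacing $X$ and $\beta$ by Taylor polynomials of high degree gives a rational function $\tilde\mu_i$ with $\tilde\mu_i-\mu_i\to0$ in $\bar{\mathcal S}$. Then $\gamma$ meets some level curve of $\tilde\mu_i$ arbitrarily close to $0$. So there is a Puiseux arc $\sigma$ with $\sigma(r_j)=\gamma(r_j)$ for a sequence $r_j\to0$.

Every smooth function of $(r,\theta)$ has an asymptotic Puiseux expansion along $\sigma$. The lower bound for $V$ at the radii $r_j$ therefore extends, with a smaller constant, to all small $r$. Thus $\mu_1$, $\mu_2$ and $\sigma'-F(r,\sigma)$ have Puiseux expansions with finitely many negative powers.

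If the expansion of $\sigma'-F(r,\sigma)$ were nonzero, this function would have a constant sign for small $r$. Then $(\sigma-\gamma)'$ would have that sign at every small zero of $\sigma-\gamma$, allowing at most one such zero. So the expansion vanishes, and $\sigma$ has all three properties. This proves the claim.

*A tube.* Choose $M>3N$ different from both limits, and put $w=\theta-\gamma(r)$. Consider the tube
$$0<r\le r_0,\qquad|w|\le r^M,\qquad|z|\le r^M,\qquad|s|\le r^{2M}.$$
For small $r_0$, in the tube $\dot r=V+O(r^{2M})\ge\tfrac12c''r^N$ and $\partial_\theta^2(rF)=O(r^{-3N})$. With $\mu_i$ evaluated on $\gamma$, Taylor's formula and (8) give
$$r\frac{dw}{dr}=\mu_1w+O(r^{2M-3N}),\qquad r\frac{d|z|}{dr}=\mu_2|z|+O(r^{2M-3N}).$$
On the respective faces, the derivatives of $\log(|w|/r^M)$ and $\log(|z|/r^M)$ with respect to $\log r$ are therefore $\mu_1-M+o(1)$ and $\mu_2-M+o(1)$. So each of these faces is either everywhere strictly exiting or everywhere strictly entering. The face $|s|=r^{2M}$ is strictly entering, by (8) and $\dot r/r\to0$.

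Fix any $r_1\in(0,r_0)$. Consider initial conditions at time $0$ with $r=r_1$, in which the variables of the exiting faces range over their closed balls and the remaining variables among $w,z,s$ vanish. They form a closed cell, possibly a point.

Suppose that all these solutions left the tube before reaching $r=r_0$. They would leave through exiting faces, at times depending continuously on the initial condition. Rescaling the exit values would then retract the cell onto its boundary, which is impossible. So some solution travels within the tube from $r=r_1$ to $r=r_0$. As $r_1$ is arbitrarily small, $u=0$ is unstable. $\square$

We can now state the main result.

**Theorem 8.** *Let $\mathfrak X$ be either*

- *$\mathfrak X^\infty_{\rm fix}(Q)$ with $Q=\mathbb R^n$ and $n\ge4$, or*
- *$\mathfrak X^\infty_{\rm per}(Q)$ with $Q$ the $n$-dimensional total space of a vector bundle over the circle, where $n\ge5$, or $n=4$ and $Q$ is nonorientable.*

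*Then there is a nonempty set $\mathcal U\subset\mathfrak X$, open in $\mathfrak X$ for the $C^2$ compact-open topology, such that the attractor of every $g\in\mathcal U$ is infinitely degenerate. Its linearization is as in item 2 of Lemma 6.*

**Remark 9.** The set $\mathcal U$ is also open in the finer $C^\infty$ Whitney topology, and it contains no hyperbolic attractor. So the density half of Kvalheim, Hong and Revzen (2021, Thm 5) fails for these $Q$. Its proof invokes Smith and Waltman (1999, Thm 2.2), which assumes that the linearization of the *unperturbed* system is exponentially stable. That argument thus approximates hyperbolic attractors only. The openness half and the classification theorems in that paper are unaffected.

**Remark 10.** The proof uses only Lyapunov stability and the absence of a second closed orbit nearby. For instance, an analytic vector field sufficiently $C^2$-close to (4) on a fixed ball about $0$ has, in that ball, an unstable fixed point, a second fixed point, or a periodic orbit. We make no claim about dimensions not listed in the theorem, or about the $C^1$ topology, in which (6) does not persist.

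*Proof of Theorem 8.* By Lemma 5 and the paragraph following it, we may identify $Q$ with the basin of $f$. Let $\mathcal U$ be a $C^2$ neighborhood of $f$ in $\mathfrak X$ on which Lemma 6 holds. It will be shrunk once more. Fix $g\in\mathcal U$.

*The planar part of the normal form.* By item 2 of Lemma 6 and Proposition 15 in Appendix A, $g$ has the form (8) in suitable coordinates centered at its attractor. The surface $z=s=0$ of those coordinates is a smooth family of $\Sigma$-invariant functions $v(x)$, constant in time in the fixed point case, and
$$\mathcal F_g(v(x))=Dv(x)X(x)+\text{flat terms}.\tag{9}$$
Its tangent plane at the attractor consists of the $\Sigma$-invariant solutions of the linearized equation. This plane is the image of $D\bar u_g(x_g)$. We may therefore reparametrize the surface so that $\Pi v(x)=(x,0)$, which preserves the form (8). The attractor then corresponds to $x=x_g$, flatness refers to $|x-x_g|$, and $Dv(x_g)=D\bar u_g(x_g)$.

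*Comparison with $p_g$.* Let $\delta>0$. Since $\bar u_f$ takes values in $\mathcal K$, shrinking $\mathcal U$ ensures that $\|(I-\Pi)Dv\|\le\delta$ near $x_g$. The inverse estimate from the implicit function theorem and (9) give
$$\|v(x)-\bar u_g(x)\|_{C^1}\le C\,\|(I-\Pi)\mathcal F_g(v(x))\|\le C\delta\,|X(x)|+\text{flat terms}.$$
Now $\Pi\mathcal F_g(\bar u_g)=(p_g,0)$, while $\Pi\mathcal F_g(v)=(X,0)$ up to flat terms. Hence
$$|X-p_g|\le C'\delta\,|X|+\text{flat terms}.\tag{10}$$
The constants $C,C'$ do not depend on $g$. We fix $\mathcal U$ so that $C'\delta\le1/4$.

*Conclusion.* Suppose that the attractor of $g$ is finitely degenerate. In the fixed point case, (9) bounds $|g(v(x))|$ by a multiple of $|X(x)|$ plus flat terms. In the periodic case, (9) and Gronwall's inequality give the same bound for the displacement of the point $v(x)(0)$ under the Poincaré map. In either case $|X(x)|\ge c|x-x_g|^N$ near $x_g$ for some $c>0$ and $N$.

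The flat terms in (10) can now be absorbed, so $|X-p_g|\le|X|/2$ near $x_g$. By item 1 of Lemma 6, $\arg X$ decreases by at least $11\pi/3-\pi/3>3\pi$ along a subarc of every small circle about $x_g$. Lemma 7 shows that the attractor is not Lyapunov stable, a contradiction. $\square$

## 3. Implications for approximation and for Koopman eigenfunctions

Throughout this section $Q$, $n$ and $\mathcal U$ are as in Theorem 8. We fix $g\in\mathcal U$, with flow $\Phi$ and attractor $\Gamma$.

### 3.1 Analytic approximation and rates of convergence

**Corollary 11.** *The vector field $g$ is not smoothly orbitally equivalent, near $\Gamma$, to a real analytic vector field. In particular, the analytic members of $\mathfrak X$ are not $C^2$-dense in $\mathfrak X$.*

*Proof.* An analytic map with an isolated zero is bounded below, near that zero, by a positive multiple of a power of the distance to it (Łojasiewicz, 1959). Apply this to the vector field, or to $G-{\rm id}$ on an analytic section. It follows that every asymptotically stable closed orbit of an analytic vector field is finitely degenerate. This property is invariant under smooth orbital equivalence. $\square$

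**Proposition 12.** *For every compact neighborhood $B$ of $\Gamma$ and every $\alpha>0$,*
$$\limsup_{t\to\infty}\ t^\alpha\sup_{u\in B}\operatorname{dist}(\Phi^t(u),\Gamma)=\infty.$$

*Proof.* Let $G$ be the time-one map or a Poincaré map, in coordinates centered at its fixed point. Fix $N>\max(2,3n/\alpha)$. By Theorem 8 (and Gronwall's inequality in the fixed point case), there are arbitrarily small $u_*\ne0$ with $|G(u_*)-u_*|\le|u_*|^N$. Put $L=DG(u_*)$ and $m=\lfloor|u_*|^{-N/(3n)}\rfloor$.

The operator $(v_j)_{j=0}^m\mapsto(v_{j+1}-Lv_j)_{j=0}^{m-1}$ has a right inverse $\mathcal R$ of sup norm at most $Cm^n$, with $C$ independent of $u_*$. To see this, triangularize $L$ unitarily and solve the scalar equations in succession. Solve forward from $j=0$ when the eigenvalue has modulus at most $1$, and backward from $j=m$ otherwise. Each equation costs a factor $O(m)$. Finally take real parts.

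For small $u_*$, the map
$$v\mapsto\mathcal R\big[(G(u_*+v_j)-u_*-Lv_j)_j\big]$$
preserves the ball of radius $2C|u_*|^{2N/3}$, because the bracket is at most $|u_*|^N+O(|u_*|^{4N/3})$ there. Brouwer's theorem gives a fixed point $v$. Then $u_*+v_j$ is an orbit segment of length $m$ within distance $|u_*|/2$ of $u_*$. The elapsed flow time is comparable to $m$, and $m^\alpha|u_*|\to\infty$ as $u_*\to0$. $\square$

### 3.2 Principal eigenfunctions

A *Koopman eigenfunction* with eigenvalue $\mu\in\mathbb C$ is a function $\psi\not\equiv0$ with $\psi\circ\Phi^t=e^{\mu t}\psi$ for $t\ge0$. A $C^1$ eigenfunction is *principal* if $\psi=0$ and $D\psi\ne0$ at each point of $\Gamma$. In the hyperbolic, diagonalizable, nonresonant case, principal eigenfunctions supply all coordinates transverse to the attractor (Kvalheim and Revzen, 2021).

**Proposition 13.** *At each point of $\Gamma$, the differentials of the principal eigenfunctions of $g$ span a space of dimension at most $n-4$. If $n=4$, there are no principal eigenfunctions.*

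*Proof.* A principal eigenfunction tends to zero along every orbit, so $\operatorname{Re}\mu<0$. By item 2 of Lemma 6, some $\tau>0$ makes $D\Phi^\tau$ the identity on a four-dimensional subspace at each point of $\Gamma$. In the periodic case this subspace includes the direction of the flow. Since $D\psi\circ D\Phi^\tau=e^{\mu\tau}D\psi$, the differential $D\psi$ annihilates it. $\square$

### 3.3 Classification of the smooth eigenfunctions in dimension four

For a hyperbolic attractor there are only countably many eigenvalues with smooth eigenfunctions (Kvalheim and Revzen, 2021). On $\mathcal U$, in dimension four, they fill a half-plane. Let $M$ be a positive level set of a proper smooth strict Lyapunov function for $g$ (Wilson, 1969).

**Theorem 14.** *Suppose that $n=4$ and $\operatorname{Re}\mu<0$. Then every nonzero $\psi_0\in C^\infty(M,\mathbb C)$ extends uniquely to a smooth Koopman eigenfunction with eigenvalue $\mu$. All smooth eigenfunctions with this eigenvalue arise in this way, and all are flat along $\Gamma$. In the fixed point case, the only smooth eigenfunctions with $\operatorname{Re}\mu\ge0$ are the constants.*

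*Proof.* Each $u\notin\Gamma$ equals $\Phi^t(m)$ for a unique pair $(m,t)$ with $m\in M$, and this pair depends smoothly on $u$. An extension must be given by $\psi(u)=e^{\mu t}\psi_0(m)$ off $\Gamma$, and by zero on $\Gamma$. It remains to show that all derivatives of this function tend to zero at $\Gamma$.

Since $n=4$, the linearized flow along $\Gamma$ is periodic, by item 2 of Lemma 6. Choose a Riemannian metric that it preserves along $\Gamma$. For each $\delta>0$ we then have $\|D\Phi^{-1}\|\le e^\delta$ on a neighborhood of $\Gamma$.

Let $u=\Phi^t(m)$ be close to $\Gamma$, and put $k=\lfloor t\rfloor$. Near $u$,
$$\psi=e^{\mu k}\,\psi\circ\Phi^{-k},$$
and $\Phi^{-k}(u)$ lies in a fixed compact subset of $Q\setminus\Gamma$. All but a bounded number of the points $\Phi^{-i}(u)$, $0\le i\le k$, lie in the above neighborhood. By the chain rule and induction on $j$,
$$\|D^j\Phi^{-k}(u)\|\le C_{j,\delta}\,k^{j}e^{j\delta k}.$$
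Taking $j\delta<|\operatorname{Re}\mu|$ shows that $D^j\psi(u)\to0$ as $u\to\Gamma$, since then $k\to\infty$.

Finally, let $\Gamma$ be a fixed point and $\operatorname{Re}\mu\ge0$. The relation $e^{\mu t}\psi(u)\to\psi(\Gamma)$ forces $\mu=0$ and $\psi$ constant. $\square$

## Appendix A. Some background on normal forms

The following is a special case of classical normal form theory (Takens, 1974; Iooss, 1988). We recall its derivation because the symmetry matters in §2.

**Proposition 15.** *Let $\dot u=g(t,u)$ be a smooth equation as in §2, with a closed orbit $u_0(t)$ whose linearization is as in item 2 of Lemma 6. Then there are smooth coordinates $(x,z,s)$, centered at $u_0$, in which the equation has the form (8). They are independent of $t$ in the fixed point case and $2\pi$-periodic in $t$ in the periodic case. Each curve $\{x=\text{const},\ z=0,\ s=0\}$ is $\Sigma$-invariant.*

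*Proof.* Write $y=(x,z)$. We seek formal series $P(t,y)=u_0(t)+P_1(t)y+\cdots$ and $N(y)=Jy+\cdots$ satisfying
$$\partial_tP+D_yP\cdot N=g(t,P).\tag{A.1}$$
In the fixed point case, $P$ is independent of $t$, $P_1$ parametrizes the center subspace, and $J(x,z)=(0,i\omega z)$. In the periodic case, $J=0$, the columns of $P_1$ are Floquet solutions with multipliers $1,1,-1$, and we require $P(t+\pi,x,-z)=RP(t,x,z)$.

In degree $m\ge2$, equation (A.1) reads
$$\partial_tP_m+D_yP_m\cdot Jy-D_ug(t,u_0)P_m+P_1N_m=\text{terms already determined}.$$
Its contracting component has a unique solution, since contracting and neutral exponents cannot resonate. Its neutral component, written in the frame $P_1$, is solvable when $N_m$ is the average of the right side. The average is taken over rotations of $z$ in the fixed point case, and over $t\in[0,2\pi]$ in the periodic case. Choosing the solution with zero average preserves the required symmetry.

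Thus $N$ commutes with rotations of $z$, or with $z\mapsto-z$. In both cases
$$N(x,z)=\big(X(x),\ \beta(x)z\big)+O(|z|^2),\qquad X=O(|x|^2).$$
Borel's lemma, followed by symmetrization, gives smooth $P$ and $N$ with these properties that satisfy (A.1) up to flat terms.

Finally write $u=P(t,y)+P^s(t)s$. Here $P^s$ is a frame of the contracting subspace, orthonormal for an inner product in which the linearized flow strictly contracts. In the periodic case it can be taken $2\pi$-periodic, because the contracting bundle is orientable over the doubled orbit. On $s=0$ the vector field equals $(N,0)$ up to flat terms, and Taylor expansion in $s$ gives (8). $\square$
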